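# Curvature and smoothness of the optimal stopping regions in Bayesian sequential change diagnosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential change diagnosis, the law of an observed sequence switches at a hidden time to one of $M$ alternatives, and both the change and its type must be announced. Dayanik, Goulding, and Poor proved that the Bayes strategy stops when the posterior enters one of $M$ closed convex sets. This description is sharpened here. For a broad class of continuous observation laws and every sufficiently small delay cost, the boundaries of these sets are strictly convex and positively curved. For smooth exponential families, under a natural condition on the costs, they have $1+k/2$ derivatives. Here $k+1$ is the least number of natural parameters whose convex hull contains a further, post-change, parameter. If there are no such parameters, the boundaries are infinitely differentiable. The exponent is best possible for every $k$. For finite alphabets and any delay cost, the curvature instead vanishes almost everywhere. Consequences are drawn for multi-hypothesis testing and for storing the optimal strategy.

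## 1. Introduction

An observer receives independent observations $X_1,X_2,\ldots$, whose density is $f_0$ before a hidden time $\theta$ and $f_\mu$ from then on. The index $\mu\in\mathcal M=\{1,\ldots,M\}$ is also hidden. The task is to raise an alarm soon after $\theta$ and to name $\mu$ correctly. This is the situation of an operator who must halt a machine and find the failed part, or of a receiver that must notice a signal and determine its phase.

Dayanik, Goulding, and Poor [7] solved the Bayesian form of the problem. Their main result is that it is optimal to stop when the posterior first enters a union of $M$ closed convex sets, one for each decision. To use this strategy one has to store the boundaries of the sets. They suggest splines, expecting the boundaries to be reasonably smooth. But a convex set may have corners and flat sides, and their theorem rules out neither.

For hypothesis testing, convexity goes back to Arrow, Blackwell, and Girshick [1] and Wald and Wolfowitz [14]. Later work on diagnosis has treated Markov-modulated observations [6] and asymptotically optimal rules [8, 13]. Krishnamurthy [12] obtains monotone switching curves in related detection problems, and Wang [15] lowers the dimension of the testing problem for exponential families. To our knowledge, neither strict convexity nor continuous differentiability of the diagnosis boundaries has been established.

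The closest earlier work is in continuous time. Caffarelli and Friedman [4] study the free boundary for an $n$-dimensional Brownian motion with $n+1$ possible drifts, using variational inequalities. See [2, 10, 11, 16] for other Poisson and Brownian models. In discrete time, Christensen and Fischer [5] show that stopping a random walk with atoms can give a value function with a dense set of kinks, and they conjecture that the boundary is irregular too.

In our problem there is no differential equation to exploit, and the value function has a kink along the boundary. Moreover, a $q$-dimensional observation moves the posterior along a $q$-dimensional surface. When $q<M$, averaging over it does not smooth in every direction. We show that the regularity is governed by the ways in which such a surface can touch the boundary.

Sections 2 and 3 state the model and recall the solution of [7]. Section 4 contains the main results: positive curvature (Theorem 4.4), the smoothness exponent and its optimality (Theorem 4.5), and the opposite behavior for finite alphabets (Theorem 4.6). The first two require the delay cost to lie below a threshold depending on the model. They describe the exact optimal strategy for each such cost. Section 5 gives examples, and Section 6 bounds the storage needed for a nearly optimal strategy. The proofs are in the Appendix.

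## 2. Problem statement

Let $\theta$ and $\mu$ be independent, with
$$\mathbb P\{\theta=0\}=p_0,\qquad \mathbb P\{\theta=n\}=(1-p_0)(1-p)^{n-1}p\quad(n\ge1),\qquad \mathbb P\{\mu=i\}=\nu_i>0,$$
where $0<p<1$. Given $\theta$ and $\mu$, the observations are independent and take values in a space $E$ with reference measure $dx$. The density of $X_n$ is $f_0$ if $n<\theta$ and $f_\mu$ otherwise. A strategy is a stopping time $\tau$ together with a decision $d\in\mathcal M$ known at time $\tau$. Its risk is
$$c\,\mathbb E(\tau-\theta)^++\mathbb E\big[a_{0d}1_{\{\tau<\theta\}}+a_{\mu d}1_{\{\theta\le\tau<\infty\}}\big].$$

Throughout, $M\ge2$, $c>0$, $a_{jj}=0$, and $a_{ij}>0$ for $i\ne j$. The densities are positive and define distinct laws. We use two conditions for continuous observations, in which $dx$ is Lebesgue measure.

**(A)** The set $E\subseteq\mathbb R^q$ is open and connected. The densities are $C^1$, and no ratio $f_i/f_l$, $i\neq l$, is constant on a nonempty open set. Also $\inf f_j/f_0<1-p$ for every $j\in\mathcal M$.

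**(B)** We have $E=\mathbb R^q$ and $f_i(x)=e^{\lambda_i\cdot x-K_i}f(x)$, and each $f_i$ is a Schwartz function. Also $a_{0j}\ge\sum_{i\in\mathcal M}\nu_ia_{ij}$ for every $j\in\mathcal M$.

The inequality in (A) always holds if $p$ is small. The one in (B) says that a false alarm costs at least as much as an uninformed guess after the change. Condition (B) implies (A). Its densities include normal laws with arbitrary distinct means and a common covariance.

Under (B), define
$$k=\min\big\{|I|-1:\ I\subseteq\{0,\ldots,M\},\ \lambda_j\in\operatorname{conv}\{\lambda_i:i\in I\}\text{ for some }j\in\mathcal M\setminus I\big\},\qquad s=1+\frac k2,\tag{2.1}$$
with $\min\emptyset=\infty$. By Carathéodory's theorem, $k\in\{1,\ldots,q,\infty\}$.

Let $n\geq1$ be an integer and $0<\alpha\le1$. A function has *smoothness $n+\alpha$* if its derivatives of orders $1,\ldots,n$ are bounded and those of order $n$ are uniformly $\alpha$-Hölder. Smoothness $\infty$ means that this holds for every $n$.

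## 3. Posterior analysis and the optimal stopping problem

Let $\Pi_n^{(0)}$ and $\Pi_n^{(i)}$ be the probabilities of $\{\theta>n\}$ and $\{\theta\le n,\mu=i\}$ given $X_1,\ldots,X_n$. The vector $\Pi_n$ lies in the simplex $S^M$ with vertices $e_0,\ldots,e_M$. The risk of a strategy is linear in the initial state $\pi$, and we call its coefficients the *risk vector*.

We extend functions on $S^M$ to $\mathbb R_+^{M+1}$ by homogeneity of degree one, and identify subsets of $S^M$ with cones. Write $|\pi|=\sum_i\pi_i$ and
$$P\pi=\big((1-p)\pi_0,\ (\pi_i+p\nu_i\pi_0)_{i\in\mathcal M}\big),\qquad A_x\pi=\big(f_i(x)(P\pi)_i\big)_{i=0}^M.$$
An observation $x$ moves the posterior from $\pi$ to a multiple of $A_x\pi$. We call $\{A_x\pi:x\in E\}$ the *leaf* of $\pi$. Put
$$UF(\pi)=\int F\big((f_i(x)\pi_i)_i\big)\,dx,\qquad TF(\pi)=UF(P\pi)=\int F(A_x\pi)\,dx.$$
Let $V(\pi)$ be the minimal risk, and define
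$$h_j(\pi)=\sum_ia_{ij}\pi_i,\qquad h=\min_jh_j,\qquad Q=c(|\pi|-\pi_0)+TV,\qquad \Gamma^{(j)}=\{V=h_j\}.$$

**Theorem 3.1** ([7, Section 4]). *The function $V$ is concave and continuous, and $V=\min\{h,Q\}$. The minimal risk with at most $N$ observations exceeds $V$ by $O(1/N)$, uniformly on $S^M$. Each $\Gamma^{(j)}$ is closed and convex and contains $e_j$. It is optimal to stop at the first time $\tau^*$ at which $\Pi$ lies in some $\Gamma^{(j)}$, and to decide $j$. Moreover $\mathbb E\tau^*<\infty$, and $V(\Pi_n)+c\sum_{r<n}(1-\Pi_r^{(0)})$ stopped at $\tau^*$ is a martingale.*

Thus $Q$ is the minimal risk among strategies that take at least one observation. Both $V$ and $Q$ are nonnegative, concave, and homogeneous. Hence they are superadditive and nondecreasing in each coordinate. Define
$$g_j=Q-h_j,\qquad G_j=g_j/\pi_j,\qquad B_j=\{g_j=0\},\qquad \mathcal C=\{Q<h\},\qquad \mathcal H=\{Q\le h\}.$$
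Then $g_j(e_j)=c$ and $\Gamma^{(j)}=\{g_j\ge0\}\cap\{h_j=h\}$. So the unknown part of the boundary of $\Gamma^{(j)}$ lies in $B_j$.

**Lemma 3.2.** *Let $L=Q+c\pi_0/p$ and $\mathcal C'=\{Q\le V+c|\pi|/2\}$. There are $C<\infty$ and $\rho<1$ such that $c|\pi|\le L\le C|\pi|$ and $T(1_{\mathcal C'}L)\le\rho L$.*

## 4. Geometry of the optimal strategy

### 4.1. Small delay costs

"For small $c$" means for all $c\in(0,c_0]$, where $c_0>0$ depends on the other data. Let $\epsilon=c\log(1/c)$, and let $\pi_{-j}$ be $\pi$ with its $j$th coordinate removed.

**Lemma 4.1.** *For small $c$ the following hold, with constants independent of $c$.*

*(a) We have $Q\le C\epsilon|\pi|$, and $g_j(\pi)\ge-2c|\pi|$ implies $\pi_j\ge(1-C\epsilon)|\pi|$. The sets $\Gamma^{(j)}$ are disjoint in $S^M$, and*
$$\Gamma^{(j)}=\{g_j\ge0\}=\{\pi_j\ge\phi_j(\pi_{-j})\},$$
*where $\phi_j$ is continuous, convex, homogeneous, and positive away from the origin.*

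*(b) Under (A), the leaf of every $\pi\in\mathcal H$ with $0<\pi_0<|\pi|$ meets $\mathcal C$.*

*(c) Under (B), suppose that $0\le\pi'\le\pi$, $\pi'_j=\pi_j=1$, and $g_j(\pi)\ge-2c|\pi|$. Then $g_j(\pi)\le g_j(\pi')+C\epsilon^2$.*

We write $\gamma_j(y)=\log\phi_j(e^y)$, $y\in\mathbb R^M$, for the threshold on the logarithmic scale.

### 4.2. Some properties of the continuation cost

**Proposition 4.2.** *Under (A) and for small $c$, the function $Q$ is strongly concave on a neighborhood in $S^M$ of each point of $\mathcal H$ in the open simplex.*

**Proposition 4.3.** *Under (B) and for small $c$, the function $y\mapsto Q(e^y)/|e^y|$ has smoothness $s$ on $\mathbb R^{M+1}$.*

If $\lambda_0,\ldots,\lambda_M$ are affinely independent, then $U$ acts as a convolution and Proposition 4.3 is easy. In all other cases the one-step law of the posterior is singular.

### 4.3. The optimal stopping regions

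**Theorem 4.4.** *Assume (A) and let $c$ be small. Every line segment in $B_j\cap S^M$ lies in the face $\{\pi_0=0\}$, and under (B) there is no such segment at all.*

*Moreover, $B_j$ is positively curved in the open simplex. That is, each of its points there has a neighborhood and a constant $\kappa>0$ with the following property: for all $\pi,\pi'\in B_j$ in the neighborhood, $\Gamma^{(j)}$ contains the ball in $S^M$ with center $(\pi+\pi')/2$ and radius $\kappa\|\pi-\pi'\|^2$.*

**Theorem 4.5.** *Assume (B) and let $c$ be small.*

*(a) Every $\gamma_j$ has smoothness $s=1+k/2$. In particular, the boundaries are always $C^{1,1/2}$ in the open simplex. They are $C^\infty$ there if $\lambda_1,\ldots,\lambda_M$ are vertices of $\operatorname{conv}\{\lambda_0,\ldots,\lambda_M\}$.*

*(b) Suppose that the minimum in (2.1) is attained by a set $I\subseteq\mathcal M$. Then no $\gamma_i$ with $i\in I$ has smoothness greater than $s$.*

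*(c) If $q=1$ and $k<\infty$, then some $B_i$ fails to be $C^2$ in the open simplex.*

The singularity found in (b) lies on a face of the simplex, while that in (c) is interior. When the minimum in (2.1) is attained only by sets containing $0$, we do not determine whether $s$ is optimal.

**Theorem 4.6.** *Let $E$ be finite and $c>0$ arbitrary. Every arc in which a two-dimensional plane through $e_j$ cuts $B_j$ in the open simplex has zero curvature almost everywhere. Consequently, every connected, relatively open, $C^2$ piece of $B_j$ there is flat.*

## 5. Special cases and examples

In the normal examples below, $c$ is small and the costs satisfy (B).

### 5.1. A shift in a normal mean

Let $f_i$ be the $N(\lambda_i,1)$ density. If $M=2$ and $\lambda_1<\lambda_0<\lambda_2$, both boundaries are $C^\infty$ curves of positive curvature. If instead $\lambda_0<\lambda_1<\lambda_2$, they are $C^{1,1/2}$ but not both $C^2$. If $M\ge3$, one post-change mean lies between two others, so the exponent $3/2$ is exact.

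### 5.2. Vector observations

Let $f_i$ be normal with mean $\lambda_i$ and identity covariance. For a signal of unknown phase, $\lambda_0=0$ and $\lambda_1,\ldots,\lambda_M$ lie on a circle about $0$ in $\mathbb R^2$. The boundaries are then $C^\infty$ for every $M$, although the leaves have dimension at most two.

Next, take the vertices and the center of a simplex in $\mathbb R^q$ as post-change means, and choose $\lambda_0$ generically. Then $k=q$ and Theorem 4.5(b) applies. Thus each of $3/2,2,5/2,\ldots$ occurs as the exact smoothness.

### 5.3. Sequential multi-hypothesis testing

If $p_0=1$, the posterior stays in the face $\{\pi_0=0\}$. For densities as in (B), the acceptance regions of [1, 14] have strictly convex boundaries by Theorem 4.4. The proof of Theorem 4.5 applies to this face, with $k$ computed from $\lambda_1,\ldots,\lambda_M$ alone. For testing, therefore, the exponent $1+k/2$ is exact for every configuration of parameters.

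### 5.4. Finite alphabets

The numerical examples in [7] use four observation values. By Theorem 4.6, any bending of their exact boundaries takes place on a null set. A curved spline can approximate such a boundary but cannot agree with it on any arc.

## 6. On the computer implementation of the optimal strategy

A facet can stay within distance $\eta$ of a positively curved surface only over a set of diameter $O(\sqrt\eta)$. A polyhedral approximation of $\Gamma^{(j)}$ with accuracy $\eta$ therefore needs on the order of $\eta^{-(M-1)/2}$ facets or more. When $s>2$, piecewise polynomials on the logarithmic scale do better.

**Corollary 6.1.** *Assume (B), let $c$ be small, and fix the prior and a finite $\sigma$ with $2<\sigma\le s$. For small $\eta>0$, the thresholds $\gamma_j$ can be approximated uniformly within $O(\eta)$ using*
$$O\big(\eta^{-(M-1)/\sigma}\log^{M-1}(1/\eta)\big)$$
*polynomial coefficients, in such a way that the resulting strategy has excess risk $O(\eta^2)$.*

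If $k=\infty$, excess risk $\delta$ is thus attainable with $\delta^{-o(1)}$ stored numbers, for every fixed $M$. This is a bound on storage, not on the offline work of finding the coefficients.

## Appendix A. Proofs

The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

### A.1. Proof of Lemma 3.2

The bounds on $L$ follow from $c(|\pi|-\pi_0)\le Q\le(c+\max a_{ij})|\pi|$. Also $1_{\mathcal C'}L\le V+c\pi_0/p+c|\pi|/2$. Since $T$ fixes $|\pi|$ and multiplies $\pi_0$ by $1-p$,
$$T(1_{\mathcal C'}L)\le TV+c(1-p)\pi_0/p+c|\pi|/2=L-c|\pi|/2.\qquad\blacksquare$$

### A.2. Proof of Lemma 4.1

Put $\beta_j=p(a_{0j}-\sum_i\nu_ia_{ij})$, so that $Th_j=h_j-\beta_j\pi_0$.

(a) Take $2n'$ observations and select the most likely of $f_1,\ldots,f_M$ using the last $n'$. From any initial state, a false alarm or a wrong decision has probability at most
$$(1-p)^{n'}+M\max_{i\ne l}\Big(\int\sqrt{f_if_l}\Big)^{n'}.$$
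So there is a *fixed test* with $n\le C\log(1/c)$ observations and error probability at most $c^2$. Hence $Q\le C\epsilon|\pi|$.

If $g_j\ge-2c|\pi|$, then $h_j\le C\epsilon|\pi|$, which gives the bound on $\pi_j$. In particular, at most one $g_j$ is nonnegative at any point of $S^M$, and $\Gamma^{(j)}=\{g_j\ge0\}$. Superadditivity gives $g_j(\pi+te_j)\ge g_j(\pi)+ct$, while $g_j<0$ when $\pi_j=0$ and $\pi\neq0$. Thus $g_j$ has a unique zero $\phi_j(\pi_{-j})$ in its $j$th variable, and $\phi_j$ has the stated properties.

(b) Normalize $\pi_0=1$, and let $o=|\pi|-1>0$ be the odds that the change has occurred. Suppose that the leaf misses $\mathcal C$. Being connected, it lies in a single $\Gamma^{(j)}$. Then $TV(\pi)=Th_j(\pi)$, so $Q(\pi)\le h_j(\pi)$ gives $o\le\beta_j/c$. In particular $\beta_j>0$. On the other hand, $TV\le Th_j$ shows that every point of $\Gamma^{(j)}$ has odds at least $\beta_j/c$.

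The odds of $A_x\pi$ are
$$\frac{(o+p)\,\bar f(x)}{(1-p)f_0(x)},$$
where $\bar f$ is the mixture of $f_1,\ldots,f_M$ with weights proportional to $(P\pi)_i$. Since $P\pi=\int A_x\pi\,dx\in\Gamma^{(j)}$, the weight of $f_j$ is $1-O(\epsilon)$. Fix $x$, independently of $c$, with $f_j(x)<(1-p)f_0(x)$. For small $c$ the odds of $A_x\pi$ are at most $(1-\kappa)(\beta_j/c+p)<\beta_j/c$, a contradiction.

(c) Let $(\tau,d)$, with $\tau\geq1$, attain $Q(\pi')$, and put $\zeta=\pi-\pi'$. By (a), $|\zeta|\le|\pi|-1\le C\epsilon$. Consider the strategy that follows $(\tau,d)$ on $\{\tau\le n,d=j\}$ and otherwise applies the fixed test at time $n$.

Under $\pi'$, the event $\{d\ne j\}$ has mass at most
$$|\pi'|-1+Q(\pi')/\min_{l\ne j}a_{jl}\le C\epsilon.$$
Extra delay occurs only on this event. So the new risk under $\pi'$ is at most $Q(\pi')+C\epsilon\,cn+Cc^2$.

Since $\beta_j\ge0$, the process $h_j(\Pi)$ is a supermartingale. So the new risk under $\zeta$ is at most $h_j(\zeta)+(cn+Cc^2)|\zeta|$. Adding the two bounds gives $Q(\pi)\le Q(\pi')+h_j(\zeta)+C\epsilon^2$. $\blacksquare$

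### A.3. Proof of Proposition 4.2

Normalize $\pi_0=1$ and write $z=(\pi_1,\ldots,\pi_M)\in(0,\infty)^M$. For homogeneous functions, being affine on a segment and being locally strongly concave mean the same in this chart as on $S^M$. An observation $x$ sends $z$ to
$$F_xz=\Theta_x(z+p\nu),\qquad \Theta_x=\operatorname{diag}\Big(\frac{f_i(x)}{(1-p)f_0(x)}\Big)_{i\in\mathcal M}.$$
Write $\Delta Q(z,v)=2Q(z)-Q(z+v)-Q(z-v)$, and similarly for other functions. Then
$$\Delta Q(z,v)=(1-p)\int\Delta V(F_xz,\Theta_xv)f_0(x)\,dx.\tag{A.1}$$
The integrand is continuous and nonnegative.

Let $\mathcal N(z)$ be the set of directions $v$ such that $Q$ is affine on some segment centered at $z$ with direction $v$, together with $0$. This is a linear space. Indeed, a supporting affine function at $z$ agrees with $Q$ on all these segments, hence on their convex hull.

If $v\in\mathcal N(z)$, then (A.1) shows that, for every $x$, $V$ is affine on a segment centered at $F_xz$ with direction $\Theta_xv$. A nonnegative concave function that vanishes at the center of a segment vanishes on all of it. Applying this to $Q-V$ and to $h_j-V$ gives:

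> **(P)** If $F_xz\in\mathcal H$, then $\Theta_xv\in\mathcal N(F_xz)$. If $F_xz\in B_j$, then $g_j$ vanishes on the image segment.

*Step 1: for $z\in\mathcal H$, the space $\mathcal N(z)$ contains no coordinate vector $e_i$.* Suppose that it does. Let $\mathcal R$ consist of $z$ and all points reachable from it without leaving $\mathcal H$. By (P), $e_i\in\mathcal N(z')$ for every $z'\in\mathcal R$. Let $\mathcal K$ be the set of $j$ such that the leaf of some point of $\mathcal R$ meets $\Gamma^{(j)}$. It is nonempty because the optimal strategy stops.

Choose $j\in\mathcal K$ to minimize $a_{ij}$. The corresponding leaf is connected and meets $\mathcal C$ by Lemma 4.1(b), so it contains a point $z'\in B_j$. Then $z'\in\mathcal R$, and (P) gives $g_j(z'-te_i)=0$ for small $t>0$.

Starting from $z'$, take one observation and then act optimally. This strategy has risk $Q(z')$, and all its decisions lie in $\mathcal K$. So the $i$th entry of its risk vector is at least $c+a_{ij}$. Using the same strategy at $z'-te_i$ gives $g_j(z'-te_i)\le-ct$, a contradiction.

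*Step 2: a rank computation.* This is an accessibility argument of the kind used in control theory. Fix $z\in\mathcal H$ and distinct $i,l\in\mathcal M$. Call $(x_1,\ldots,x_n)$ a *continuing history* if the successive states $z_1,\ldots,z_n$ lie in $\mathcal C$. Such histories form an open set, and each can be extended by Lemma 4.1(b). Put
$$\Lambda_n=\sum_{m\le n}\log(f_i/f_l)(x_m).$$
We claim that $(x_1,\ldots,x_n)\mapsto(z_n,\Lambda_n)$ has rank $M+1$ at some continuing history.

Write $\Theta^{(m)}=\Theta_{x_m}\cdots\Theta_{x_1}$, $u_j=\nabla\log(f_j/f_0)$, and
$$b_m=(\Theta^{(m)})^{-1}z_m=z+p\sum_{r=0}^{m-1}(\Theta^{(r)})^{-1}\nu.$$
The gradient of $z_{n,j}$ in $x_m$ is $\Theta^{(n)}_{jj}b_{m,j}u_j(x_m)$. So the rank is full exactly when
$$\sum_{j\in\mathcal M}\alpha_jb_{m,j}u_j(x_m)+\alpha_0(u_i-u_l)(x_m)=0,\qquad m=1,\ldots,n,\tag{A.2}$$
has only the solution $\alpha=0$. Choose a continuing history whose solution space has least dimension. Extending a history only adds equations, so a solution $\alpha$ remains one for every continuing extension.

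Extend the history to length $m=n+M+1$. We may arrange that $0,u_1,\ldots,u_M$ are distinct at both $x_{m-1}$ and $x_m$, because this holds on a dense open subset of $E$. Choose $\xi,\xi'$ such that all $\xi\cdot u_j(x_{m-1})$ and $\xi'\cdot u_j(x_m)$ are nonzero. Multiply equation $m$ of (A.2) by $\xi'$, and differentiate in $x_{m-1}$ along $\xi$. This gives
$$\sum_{j\in\mathcal M}\alpha_j\omega_j\prod_{r=1}^{M-1}\frac{f_0}{f_j}(x_{n+r})=0$$
for $(x_{n+1},\ldots,x_{n+M-1})$ in an open box, with nonzero constants $\omega_j$.

Fix $j$, and assign one of these $M-1$ variables to each $j'\ne j$. In that variable, some combination of two point evaluations annihilates $f_0/f_{j'}$ but not $f_0/f_j$. Applying all these combinations gives $\alpha_j=0$. Equation $m$ then gives $\alpha_0=0$, which proves the claim.

*Step 3: $\mathcal N(z)=\{0\}$ for $z\in\mathcal H$.* Otherwise choose $z\in\mathcal H$ and a nonzero $v\in\mathcal N(z)$ with as few nonzero entries as possible. By Step 1 there are at least two, say $v_i$ and $v_l$. By Step 2, two continuing histories have the same endpoint $z'$ and different values of $\Lambda_n$. By (P) they carry $v$ to two vectors in $\mathcal N(z')$. These have the support of $v$ and are not proportional. A suitable combination of them is nonzero and has smaller support, a contradiction.

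*Step 4: strong concavity.* If it fails near $z\in\mathcal H$, there are $z^r\to z$, unit vectors $v^r\to v$, and $t_r\downarrow0$ with $\Delta Q(z^r,t_rv^r)=o(t_r^2)$.

By Step 2, there is a small compact box of continuing histories from $z$ on which $z_n$ is a diffeomorphic function of $M$ of the scalar coordinates. For large $r$, these histories also keep $z^r$ and $z^r\pm t_rv^r$ in $\mathcal C$ at times $1,\ldots,n$. Iterate (A.1) over the box. By Fatou's lemma, we may freeze the other coordinates and pass to a subsequence along which the remaining integral is $o(t_r^2)$.

After changing variables to $z_n$, we obtain a ball $O\subset\mathcal C$ and vector fields $Z_r\to Z$ in $C^1(\overline O)$, with $Z$ nowhere zero, such that
$$\int_O\Delta Q(z',t_rZ_r(z'))\,dz'=o(t_r^2).\tag{A.3}$$

Let $\tilde Q$ be a mollification of $Q$, let $H=-\nabla^2\tilde Q\succeq0$, and fix balls $O''\Subset O'\Subset O$. Since $Q$ is locally Lipschitz, $\int_{O'}\operatorname{tr}H$ is bounded independently of the mollification. Taylor's formula reads
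$$\Delta\tilde Q(z',tv)=t^2\int_{-1}^1(1-|a|)\,v^{\mathsf T}H(z'+atv)v\,da.$$
The substitution $z'\mapsto z'+at_rZ_r(z')$ tends to the identity in $C^1$. Hence
$$\int_{O'}Z^{\mathsf T}HZ\le2t_r^{-2}\int_O\Delta\tilde Q(z',t_rZ_r(z'))\,dz'+o(1),$$
uniformly in the mollification. Let $\Psi$ be the flow of $Z$ for a short fixed time. By the Cauchy–Schwarz inequality,
$$\Big(\int_{O''}\|\nabla\tilde Q\circ\Psi-\nabla\tilde Q\|\Big)^2\le C\Big(\int_{O'}\|HZ\|\Big)^2\le C\int_{O'}\operatorname{tr}H\int_{O'}Z^{\mathsf T}HZ.$$
Let $\tilde Q\to Q$ and then $r\to\infty$. By (A.3), $\nabla Q\circ\Psi=\nabla Q$ almost everywhere on $O''$. A concave function with equal gradients at two distinct points is affine between them. This contradicts Step 3. $\blacksquare$

### A.4. Proof of Proposition 4.3

We bound the derivatives of a smoothed value iteration. The highest derivative is contracted up to lower-order terms, as in the inequalities of Doeblin and Fortet [9]. We use the familiar fact that positive linear maps do not expand logarithmic distances; compare Birkhoff [3]. The argument applies equally on any face spanned by vertices from $\mathcal M$, where $P$ is the identity.

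Regard functions on the open cone as functions of $y=\log\pi$, and let $D$ denote differentiation in $y$. We give $y$ the maximum norm and $D^m$ the corresponding multilinear norm.

Call $\tilde Q$ an *approximant* if it is concave, homogeneous, continuous, smooth in the open cone, and satisfies $|\tilde Q-Q|\le c^2|\pi|$. Fix an approximant and $j\in\mathcal M$, and put
$$G=\frac{\tilde Q-h_j}{\pi_j},\qquad w_i=-\frac{\partial G}{\partial y_i},\qquad\delta_i=\lambda_i-\lambda_j\quad(i\ne j),$$
$$W=\sum_{i\ne j}w_i,\qquad\Sigma=\sum_{i\ne j}w_i\delta_i\delta_i^{\mathsf T}.$$
The function $G$ is *shift-invariant*: it is unchanged when the same number is added to every $y_i$. Let $\ell(x)=(\log f_i(x))_i$. By concavity of $\tilde Q$, the function $x\mapsto G(y+\ell(x))$ satisfies
$$\nabla_xG=-\sum_{i\neq j} w_i\delta_i,\qquad\nabla_x^2G\preceq-\Sigma.\tag{A.4}$$

**Lemma A.1.** *On $\{|G|\le c/2\}$ we have $W\ge c/4$, and $w/W$ is within $C\epsilon^2/c$ of a probability vector, with $C$ independent of $c$. For small $c$ there are $\kappa>0$ and a unit vector $\xi_0$, independent of the approximant, such that on this set:*

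*(a) $\xi_0^{\mathsf T}\Sigma\xi_0\ge\kappa$;*

*(b) either $\|\nabla_xG\|\ge2\kappa$, or $\Sigma$ has $k$ eigenvalues that are at least $2\kappa$. The first alternative always holds if $\lambda_j$ is outside the convex hull of the other parameters.*

*Proof.* For $\pi_j=\pi_j'=1$, concavity gives
$$G(\pi')\le G(\pi)+\sum_{i\ne j}w_i(1-\pi_i'/\pi_i).\tag{A.5}$$
Taking $\pi'=e_j$ gives $W\ge c-c^2-c/2\ge c/4$. Taking $\pi'=\pi-\pi_ie_i$ and using Lemma 4.1(c) gives $w_i\ge-C\epsilon^2$. This proves the first statement.

Since $\epsilon^2/c\to0$, compactness reduces (a) and (b) to their qualitative versions for probability vectors $w$. For (a), choose $\xi_0$ with all $\xi_0\cdot\delta_i\ne0$. For (b), suppose that $\sum w_i\delta_i=0$. Then $\lambda_j$ lies in the convex hull of the other parameters. If $\Sigma$ has rank $k'$, the $\delta_i$ with $w_i>0$ span a space of dimension $k'$. By Carathéodory's theorem, $\lambda_j$ lies in the hull of at most $k'+1$ other parameters. Hence $k'\ge k$. $\square$

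From now on $c$ is fixed, and constants may depend on it. A *ramp* is a function $\psi$ obtained by convolving $t^+$ with a smooth, even probability density supported in $[-c/8,c/8]$. That density is $\psi''$.

Norms of shift-invariant functions are taken over $\{\pi_j\ge|\pi|/2\}$. By Lemma 4.1(a), this set contains the unit neighborhood of $\{G\ge-c/2\}$. For shift-invariant $b$, put
$$J_r(y)=\int\big(\psi^{(r)}(G)\,b\big)(y+\ell(x))\,f_j(x)\,dx.$$

**Lemma A.2.** *Let $t=\|y-y'\|\le1$. The constants below do not depend on the ramp, and depend on $G$ and $b$ only through the norms listed.*

*(a) $\int|\psi'(G(y+\ell(x)))-\psi'(G(y'+\ell(x)))|f_j(x)\,dx\le C\sqrt t$, given $\|G\|_{C^1}$.*

*(b) If $2\le r\le s$, then $|J_r(y)|\le C$, given $\|G\|_{C^{3/2}}$, $\|G\|_{C^{r-1}}$, and $\|b\|_{C^{r-2}}$.*

*(c) If $2\le r\le s-\frac12$, then $|J_r(y)-J_r(y')|\le C\sqrt t$, given $\|G\|_{C^r}$ and $\|b\|_{C^{r-1}}$.*

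*Proof.* Use a smooth partition of unity on $\mathbb R^q$, made of lattice translates of one function supported in a small ball. The radius will depend only on the listed norms. The $C^r$ norms of $f_j$ on these balls are summable. So it suffices to work on one ball, absorbing $f_j$ and the cutoff into $b$.

We may assume that $t$ is smaller than the radius, since otherwise (a) is trivial and (c) follows from (b). We may also assume that $|G|\le c/2$ on the ball for all parameters in $[y,y']$, since otherwise the integrands vanish.

(a) We have $\psi'(u)=\int1_{\{u>a\}}\psi''(a)\,da$. The indicators of $\{G>a\}$ at $y$ and $y'$ differ only where $|G-a|\le Ct$. On every line parallel to $\xi_0$, the second derivative of $G$ is at most $-\kappa$, so this set has length at most $C\sqrt t$. Fubini's theorem gives (a).

For (b) and (c), the $C^{3/2}$ bound makes $w$ uniformly continuous. By (A.4) and Lemma A.1(b), one of two cases holds on the whole ball.

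*Transversal case: $\partial_\xi G\ge\kappa$ for a fixed unit vector $\xi$.* Integrating by parts $r-2$ times gives
$$J_r=\int\psi''(G)\,\mathcal L^{r-2}b\,dx,\qquad\mathcal Lb=-\partial_\xi(b/\partial_\xi G).$$
Here $\mathcal L^{r-2}b$ is bounded, and the integral of $\psi''(G)$ along each line parallel to $\xi$ is at most $1/\kappa$. This proves (b), in this case for every $r\ge2$. For (c), differentiate $J_r$ in $y$ and apply this bound with $r$ and $r+1$.

*Tangential case: $\nabla_x^2G\preceq-\kappa$ on a fixed $k$-dimensional subspace.* By Fubini's theorem we may work on one closed slice of the ball parallel to that subspace. Let $x^*=x^*(y)$ maximize $G$ on the slice, and put $\varrho=\|x-x^*\|$. Then $\partial_\varrho G\le-\kappa\varrho$ along every ray from $x^*$ within the slice.

Suppose that $a$ vanishes near the edge of the slice, and that its derivatives of order $l\le r-2$ are $O(\varrho^{-l})$. We claim that
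$$\Big|\int\psi^{(r)}(G)\,a\Big|\le C\sup_{\operatorname{supp}a}\varrho^{\,k+2-2r}.\tag{A.6}$$
Use polar coordinates about $x^*$ and integrate by parts with $\mathcal La=-\partial_\varrho(a/\partial_\varrho G)$. The $l$th derivative of $1/\partial_\varrho G$ is $O(\varrho^{-1-l})$. Hence
$$\mathcal L^l(a\varrho^{k-1})=O(\varrho^{k-1-2l}),\qquad l\le r-2.$$
If the right side of (A.6) is finite, then either $a$ vanishes near $x^*$ or $k+2\ge2r$. In both cases the boundary terms at $\varrho=0$ vanish. The remaining integrand is at most $C\varrho^{k+2-2r}\psi''(G)|\partial_\varrho G|$. Since $\int\psi''(G)|\partial_\varrho G|\,d\varrho\le1$, the claim follows. Taking $a=b$ proves (b), because $r\le s$ means $k+2-2r\ge0$.

In (c) we have $k+2-2r\ge1$. Strong concavity and the Lipschitz bound in $y$ give $\|x^*(y'')-x^*(y)\|\le C_1\sqrt t$ for $y''\in[y,y']$. Split $b$ with a rescaled cutoff that equals one within $2C_1\sqrt t$ of $x^*(y)$ and vanishes beyond $3C_1\sqrt t$. By (A.6), the inner part contributes $O(\sqrt t)$ at both $y$ and $y'$.

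On the outer part, the distance to every $x^*(y'')$ is at least $C_1\sqrt t$. Differentiate this part in $y''$, keeping the cutoff fixed. By (A.6) with $r$ and $r+1$, the derivative is $O(t^{-1/2})$. Integrating along $[y,y']$ proves (c). $\square$

*The iteration.* Let $Q_0$ be a mollification of $Q$ in $y$. It is an average of diagonal rescalings of $Q$, so it is concave and homogeneous. By monotonicity of $Q$ we can arrange $|Q_0-Q|\le c^2|\pi|/2$.

Put $\eta_N=c^22^{-N-2}$, and choose ramps $\psi_N$ with $\psi_N''$ supported in $[-\eta_N,\eta_N]$. Define
$$G_{N,j}=\frac{Q_N-h_j}{\pi_j},\qquad V_N=Q_N-\sum_j\pi_j\psi_N(G_{N,j}),\qquad Q_{N+1}=c(|\pi|-\pi_0)+TV_N.$$

Suppose that $Q_N$ is an approximant. Near any point at most one term of the sum is nonzero. There $V_N=h_j+\pi_j\bar\psi(G_{N,j})$, where $\bar\psi(u)=u-\psi_N(u)$ is concave and nondecreasing. The map $(u,t)\mapsto t\bar\psi(u/t)$ is jointly concave and nondecreasing in $u$, so $V_N$ is concave. Also $|V_N-\min\{h,Q_N\}|\le\eta_N|\pi|$. Summing the errors shows by induction that every $Q_N$ is an approximant. Its derivatives of each order are $O(|\pi|)$, with constants that may so far depend on $N$.

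Outside $\mathcal C'$ we have $\min\{h,Q_N\}=h=V$. Therefore
$$|Q_{N+1}-Q|\le T(1_{\mathcal C'}|Q_N-Q|)+\eta_N|\pi|,$$
and Lemma 3.2 gives $Q_N\to Q$ uniformly on $S^M$. Likewise,
$$\chi_N=1-\sum_j\psi_N'(G_{N,j})$$
lies in $[0,1]$ and vanishes outside $\mathcal C'$. Hence $T(\chi_NL)\le\rho L$.

*Uniform bounds.* We prove, by induction on $\sigma=1,\frac32,2,\ldots$ with $\sigma\le s$, that $Q_N/|\pi|$ and $UV_N/|\pi|$ are bounded in $C^\sigma$ uniformly in $N$. For $\sigma=1$, add $c^2|\pi|$ to $Q_N$ or $UV_N$. The result is nonnegative, concave, and homogeneous, hence nondecreasing. Euler's identity then bounds its gradient in $y$.

The product and chain rules give
$$D^mV_N=\chi_ND^mQ_N+\sum_j\pi_j\sum_{r=0}^m\psi_N^{(r)}(G_{N,j})\,b_{jr}.\tag{A.7}$$
Each $b_{jr}$ is a fixed polynomial in the ratios $\pi_i/\pi_j$ and in the derivatives of $G_{N,j}$ of order at most $\min\{m-1,m-r+1\}$. Applying $U$ to a summand produces $\pi_jJ_r$.

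On the logarithmic scale, $P$ becomes $\Phi(y)=\log Pe^y$. All its derivatives of positive order are bounded. Its Jacobian is a stochastic matrix and so has norm one.

First let $\sigma=m\ge2$ be an integer, and put $a_N=\sup\|D^mQ_N\|/L$. The induction hypothesis bounds $G_{N,j}$ in $C^{m-1/2}$. It therefore bounds $b_{jr}$ in $C^{r-2}$ for $r\ge2$, and it bounds the terms with $r=0,1$ directly. By (A.7) and Lemma A.2(b),
$$\|D^mUV_N\|\le a_NU(\chi_NL)+C|\pi|.\tag{A.8}$$

Next let $\sigma=m+\frac12$, and put
$$a_N=\sup_{0<\|y-y'\|\le1}\frac{\|D^mQ_N(y)-D^mQ_N(y')\|}{L(y)\,\|y-y'\|^{1/2}}.$$
Now $G_{N,j}$ is bounded in $C^m$, so $b_{jr}$ is bounded in $C^{\max\{1,r-1\}}$. In (A.7), the terms with $r\ge2$ are controlled by Lemma A.2(c), and those with $r=0$ are Lipschitz. Lemma A.2(a) controls the terms with $r=1$ and the variation of $\chi_N$. Thus
$$\|D^mUV_N(y)-D^mUV_N(y')\|\le\big(a_NU(\chi_NL)(y)+C|e^y|\big)\|y-y'\|^{1/2}.\tag{A.9}$$

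In either case, compose with $\Phi$. The leading term is not enlarged, because $\|D\Phi\|=1$. The other terms from the chain rule are bounded by the induction hypothesis. Since $U(\chi_NL)\circ P\le\rho L$, we obtain
$$a_{N+1}\le\rho a_N+C.$$
So $a_N$ is bounded, and (A.8) or (A.9) gives the bound for $UV_N$. This completes the induction. The Arzelà–Ascoli theorem now proves the proposition. $\blacksquare$

### A.5. Proof of Theorem 4.4

For nearby $\pi,\pi'\in B_j$ in the open simplex, Proposition 4.2 gives $g_j((\pi+\pi')/2)\ge\kappa\|\pi-\pi'\|^2$. Since $g_j$ is locally Lipschitz, positive curvature follows.

Suppose that a segment in $B_j$ is not contained in $\{\pi_0=0\}$. Then $Q$ is affine on it. By Lemma 4.1(b) and the argument for (P), one observation produces a segment in $\mathcal C$, inside the open simplex, on which $Q$ is affine. This is impossible.

Finally assume (B). Consider a segment $(\pi_i(1+tv_i))_i$, $|t|\le1$, in $B_j$, where $\pi$ has support $J\subseteq\mathcal M$ and $v$ is not constant on $J$. Every leaf in the open face spanned by $J$ accumulates at two different vertices, so it meets $\mathcal C$. Repeating the argument for (P) shows that $V$ is affine on the segment
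$$\big(\pi_ie^{\lambda_i\cdot S-nK_i}(1+tv_i)\big)_{i\in J},\qquad|t|\le1,$$
for every $n\ge1$ and $S\in\mathbb R^q$.

Partition $\mathbb R^q$ into polyhedra according to which of the functions $\lambda_i\cdot\xi-K_i$, $i\in J$, is largest. The $i$th is strictly largest at the mean of $f_i$. So every polyhedron has interior points, and two of them with $v_i\ne v_l$ share a facet. At a generic point $\xi$ of this facet, only these two functions are maximal. Otherwise one of three such functions would be a convex combination of the other two.

Take $S=n\xi+u(\lambda_i-\lambda_l)$, normalize, and let $n\to\infty$. Since $u\in\mathbb R$ is arbitrary, $V$ is locally affine on the open edge from $e_i$ to $e_l$. It vanishes at both ends, hence on the whole edge. This contradicts $V\ge\min\{h,c\}>0$ on the open edge. $\blacksquare$

### A.6. Proof of Theorem 4.5

(a) The graph of $\gamma_j$ is $\{G_j=0\}$. On it, $\partial G_j/\partial y_j=W\ge c/4$ by shift-invariance and Lemma A.1. Apply Proposition 4.3 and the implicit function theorem.

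(b) Write $\lambda_j=\sum_{i\in I}\alpha_i\lambda_i$ as a convex combination. By minimality of $k$, all $\alpha_i$ are positive and the $\lambda_i$, $i\in I$, are affinely independent. Hölder's inequality gives $\vartheta=\sum\alpha_iK_i-K_j>0$.

We work on the open face spanned by $I\cup\{j\}$, with coordinates
$$\pi_j=1,\qquad\pi_i=e^{\delta_i\cdot\xi-t(K_i-K_j)},\qquad t\in\mathbb R,\quad\xi\in\operatorname{span}\{\delta_i:i\in I\}\cong\mathbb R^k.$$
These are the usual sample size and cumulative sum; compare [15]. An observation increases $t$ by one and adds its orthogonal projection to $\xi$. Also $\prod_{i\in I}\pi_i^{\alpha_i}=e^{-\vartheta t}$. Since all $\pi_i\le1$ on $\Gamma^{(j)}$, compactness shows that $t$ attains a minimum on $\Gamma^{(j)}$, at a point $\pi^*=(t^*,\xi^*)$.

*The function $Q$ is smooth on $\Omega=\{t>t^*-\frac12\}$.* Run the iteration of Section A.4 on this face. For $G_{N,i}$ with $i\in I$, the transversal case always applies. We show that it also applies to $G_{N,j}$ on $\{t\ge t^*+\frac12\}$ when $N$ is large.

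Consider a point $\pi$ of that set with $|G_{N,j}(\pi)|\le\eta_N$. The vector $\alpha$ is the only one with sum one and $\sum\alpha_i\delta_i=0$. So there is $\kappa'>0$ such that $\|\nabla_xG_{N,j}\|\le\kappa'$ forces $w_i\ge e^{-\vartheta/4}\alpha_iW$ for all $i\in I$. The arithmetic–geometric mean inequality then gives
$$\sum_{i\in I} w_i\pi_i^*/\pi_i\ge We^{-\vartheta/4}e^{\vartheta(t-t^*)}\ge We^{\vartheta/4}.$$
By (A.5),
$$G_{N,j}(\pi^*)\le\eta_N-\tfrac c4(e^{\vartheta/4}-1).$$
For large $N$ this contradicts $G_{N,j}(\pi^*)\to G_j(\pi^*)\ge0$.

Thus, from some $N$ on, only the transversal case is needed on the leaves of points of $\Omega$. These leaves lie in $\Omega$. We may therefore repeat the integer step (A.8) for every $m$, with suprema taken over $\Omega$ and with the $C^{3/2}$ bound already proved. It follows that $Q/|\pi|$ has bounded derivatives of all orders on $\Omega$.

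*A singularity appears at $t=t^*-1$.* Since $V=Q-\sum_lg_l^+$, we can write
$$Q=Q^\circ-Tg_j^+,\qquad Q^\circ=c|\pi|+TQ-\sum_{i\in I}Tg_i^+.$$
Near $t=t^*-1$ the leaves lie in $\Omega$, so $TQ$ is smooth there. So is each $Tg_i^+$, because the transversal estimate bounds all derivatives of $T(\pi_i\psi_N(G_i))$ uniformly in $N$. Hence $Q^\circ$ is smooth there.

By the choice of $t^*$, the function $G_j(t^*,\cdot)$ has maximum zero at $\xi^*$. The full gradient of $G_j$ at $\pi^*$ is nonzero, and $G_j<0$ for $t<t^*$. Hence $\partial_tG_j(\pi^*)>0$. For small $u>0$ and $\xi$ near $\xi^*$,
$$G_j(t^*+u,\xi)\ge\kappa u-C\|\xi-\xi^*\|^2.$$
Integrating against the positive density of the projected observation gives, locally uniformly in $\xi$,
$$Tg_j^+(t^*-1+u,\xi)\ge\kappa u^{1+k/2}=\kappa u^s.\tag{A.10}$$
For $u\le0$ the left side is zero.

Fix $i\in I$. The connected set $\{t=t^*-1\}$ accumulates at $e_i$ and at another vertex, so it meets $B_i$ at some $\xi_1$. By transversality there is a direction $v$ in the $\xi$-space with $\partial_vg_i\ne0$ at that point. At the points $(t^*-1+u,\xi_1+\zeta v)$, solve $Q=h_i$ for $\zeta=\zeta(u)$, and solve $Q^\circ=h_i$ for $\zeta=\zeta^\circ(u)$.

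The function $\zeta^\circ$ is smooth and equals $\zeta$ for $u\le0$. By (A.10), $|\zeta(u)-\zeta^\circ(u)|\ge\kappa u^s$ for small $u>0$.

Suppose that $\gamma_i$ had smoothness $s'>s$. Its uniform bounds would pass to its limit on the face, so $\zeta$ would have smoothness $s'$ near zero. Taylor's theorem would give $\zeta-\zeta^\circ=O(u^{s'})$, a contradiction.

(c) After a reflection, we may assume $\lambda_0<\lambda_j<\lambda_i$ with $i,j\in\mathcal M$. Suppose that $B_i$ and $B_j$ are both $C^2$ in the open simplex.

If $\pi\in B_i$ and $A_x\pi\in\Gamma^{(j)}$, Lemma 4.1(a) gives $f_j(x)\ge f_i(x)$. This bounds $x$ from above, so $f_j(x)\le Cf_0(x)$. Using that lemma again, we get
$$\pi_0\le C\epsilon\,\pi_j,\tag{A.11}$$
with $C$ independent of $c$.

For $\pi$ in the open simplex, consider the maximum over $x$ of $\log(\pi_j'/\phi_j(\pi'_{-j}))$, where $\pi'=A_x\pi$. It is attained, since the expression tends to $-\infty$ as $x\to\pm\infty$. It is continuous in $\pi$ by (a). On $B_i$ it is negative when $\pi_0\ge\pi_j$, by (A.11). It is positive near the edge from $e_i$ to $e_j$, because leaves in that edge accumulate at $e_j$. The interior part of $B_i$ is connected, so the maximum vanishes at some $\pi\in B_i$. The leaf of this $\pi$ touches $B_j$ tangentially at a point $\pi'=A_{x_0}\pi$.

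Let $n=\nabla g_i(\pi)$ and $n'=A_{x_0}^{\mathsf T}\nabla g_j(\pi')$. We claim that they are not proportional. The first statement of Lemma A.1 holds for $Q$ itself. At $\pi$ it gives
$$|\pi_jn_j|\le(1+o(1))|\pi_in_i|\qquad\text{as }c\to0.$$
At $\pi'$, tangency means $\sum_lw_l\delta_l=0$. This forces $|w_i|/W\le1-\kappa_0$, with $\kappa_0>0$ independent of $c$. Together with (A.11), it gives
$$|\pi_in_i'|\le(1-\kappa_0+o(1))|\pi_jn_j'|.$$
Since $n_i$ and $n_j'$ are nonzero, the claim follows for small $c$.

Both vectors annihilate $\pi$. So there is a direction $v$ in the simplex, tangent to $B_i$ at $\pi$, with $n'\cdot v>0$. Because $B_i$ is $C^2$,
$$\Delta Q(\pi,tv)=-g_i(\pi+tv)-g_i(\pi-tv)=O(t^2).$$
Because $B_j$ is $C^2$, for $x$ near $x_0$ and small $t>0$ we have
$$-C(x-x_0)^2\le g_j(A_x\pi)\le0,\qquad g_j(A_x(\pi-tv))\le-\kappa t.$$
Near $\pi'$ we have $V=h_j+\min\{0,g_j\}$. Hence $\Delta V(A_x\pi,tA_xv)\ge\kappa t/2$ on an interval of $x$ whose length is of order $\sqrt t$. Integration gives $\Delta Q(\pi,tv)\ge\kappa t^{3/2}$, a contradiction. $\blacksquare$

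### A.7. Proof of Theorem 4.6

Let $\pi(u)$, $0\le u\le u_0$, be a short piece of such an arc, parametrized by length. It is a convex plane curve, so its tangent has bounded variation and its curvature $\varkappa(u)\geq0$ exists almost everywhere.

Break ties between decisions by the smallest index. Let $v(\pi)$ be the risk vector of the optimal strategy from $\pi$. Let $r(u)$ be the risk vector of the strategy that starts at $\pi(u)$, observes once, and then acts optimally. Put
$$\mathcal D(u,t)=\big(r(u)-r(u+t)\big)\cdot\big(\pi(u+t)-\pi(u)\big).$$

The linear function $l_u(\pi)=r(u)\cdot\pi-h_j(\pi)$ dominates $g_j$, vanishes at $\pi(u)$, and is at least $c$ at $e_j$. Its zero line therefore supports the arc, and its slope in the plane is bounded below. Since
$$\mathcal D(u,t)=l_u(\pi(u+t))+l_{u+t}(\pi(u)),$$
we obtain
$$\liminf_{t\downarrow0}t^{-2}\mathcal D(u,t)\ge\kappa\,\varkappa(u)\quad\text{for almost every }u.\tag{A.12}$$

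Fix $n$. Let $\mathcal W$ be the set of words $\omega=(x_1,\ldots,x_n)$ along which the strategy from some $\pi(u)$ has not stopped by time $n$. Write $A_\omega=A_{x_n}\cdots A_{x_1}$.

On a short arc, $(1-\iota)\pi(0)\le\pi(u)\le(1+\iota)\pi(0)$ coordinatewise, with $\iota$ small. Every $A_x$ preserves these inequalities, and $Q$ and $V$ are monotone and homogeneous. So, for a sufficiently small $\iota$ independent of $n$, the path from $\pi(0)$ along any $\omega\in\mathcal W$ lies in $\mathcal C'$ at times $1,\ldots,n$. Lemma 3.2 gives $\sum_{\mathcal W}|A_\omega\pi(0)|\le C\rho^n$.

Define the nonnegative vector
$$\bar r(u)=\sum_{\omega\in\mathcal W}A_\omega^{\mathsf T}v(A_\omega\pi(u)).$$
Then $\bar r(u)\cdot\pi(u)=\sum_{\mathcal W}V(A_\omega\pi(u))\le C\rho^n$. The arc lies in the open simplex, so $\|\bar r(u)\|\le C\rho^n$.

Define $\bar{\mathcal D}$ like $\mathcal D$, with $\bar r$ in place of $r$. Each word contributes a nonnegative amount to $\bar{\mathcal D}$, because $v$ is a supergradient of $V$. Shifting the variable of integration gives
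$$\int_0^{u_0-t}\bar{\mathcal D}(u,t)\,du=\int_t^{u_0-t}\bar r(u)\cdot\big(\pi(u+t)-2\pi(u)+\pi(u-t)\big)\,du+O(\rho^nt^2)\le C\rho^nt^2.$$
The last inequality uses the bounded variation of the tangent.

If the strategies from $\pi(u)$ and $\pi(u+t)$ act identically through time $n$, then $\mathcal D$ is the sum of the contributions of their common surviving words. In that case $\mathcal D\le\bar{\mathcal D}$.

There are only finitely many ways to act through time $n$, and each occurs on a Borel set of $u$. By continuity of translation in $L^1$, the set of $u$ where the two strategies differ has measure tending to zero with $t$. Choose a sequence $t\downarrow0$ along which these measures are summable. Fatou's lemma and (A.12) give $\int\varkappa\le C\rho^n$. Letting $n\to\infty$ gives $\varkappa=0$ almost everywhere.

Every tangent direction of $B_j$ lies in a plane through $e_j$, and that plane is transversal to $B_j$. On a $C^2$ piece, continuity therefore makes the second fundamental form vanish. $\blacksquare$

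### A.8. Proof of Corollary 6.1

The minimal risk with horizon $N$ is an infimum of linear functions with coefficients $O(N)$. Combined with the $O(1/N)$ bound of Theorem 3.1, this shows that $Q$ is $\frac12$-Hölder on $S^M$. Since $g_j$ increases in $\pi_j$ at rate at least $c$, the same holds for $\phi_j$ on its simplex. So raising every coordinate of $\pi_{-j}$ to at least $\eta^2|\pi_{-j}|$ changes $\log\phi_j$ by $O(\eta)$.

By homogeneity, it remains to approximate a function of $M-1$ variables on a cube of side $O(\log(1/\eta))$. By Theorem 4.5(a), Taylor polynomials on cells of side $\eta^{1/\sigma}$ do this with error $O(\eta)$. Subtracting a constant, we obtain thresholds $\tilde\gamma_j$ with $\gamma_j-C\eta\le\tilde\gamma_j\le\gamma_j$.

Stop and decide $j$ as soon as $\log\Pi_n^{(j)}$ reaches the threshold $\tilde\gamma_j$. This happens at a time $\tilde\tau\le\tau^*$. By the martingale property in Theorem 3.1, the excess risk is $\mathbb E(h_d-V)(\Pi_{\tilde\tau})$. The integrand is $O(\eta)$, and it vanishes outside the layers $\{-C\eta\le G_j<0\}$. For small $\eta$, the prior lies in none of these layers.

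Apply Lemma A.2(b) to $G_{N,j}$, with $r=2$, $b=1$, and a ramp satisfying $\psi''\ge\kappa/\eta$ on $[-C\eta,0]$. Let $N\to\infty$. It follows that, from any state, the next posterior lies in a layer with probability $O(\eta)$. The excess risk is therefore at most $C\eta^2\,\mathbb E\tau^*$. $\blacksquare$

## References

1. K. J. Arrow, D. Blackwell, and M. A. Girshick. Bayes and minimax solutions of sequential decision problems. *Econometrica* 17 (1949).
2. E. Bayraktar, S. Dayanik, and I. Karatzas. Adaptive Poisson disorder problem. *Ann. Appl. Probab.* 16 (2006).
3. G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85 (1957).
4. L. A. Caffarelli and A. Friedman. Sequential testing of several simple hypotheses for a diffusion process and the corresponding free boundary problem. *Pacific J. Math.* 93 (1981).
5. S. Christensen and S. Fischer. Note on the (non-)smoothness of discrete time value functions. arXiv:1911.05414.
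6. S. Dayanik and C. Goulding. Sequential detection and identification of a change in the distribution of a Markov-modulated random sequence. *IEEE Trans. Inform. Theory* 55 (2009).
7. S. Dayanik, C. Goulding, and H. V. Poor. Bayesian sequential change diagnosis. *Math. Oper. Res.* 33 (2008). arXiv:0710.4847.
8. S. Dayanik, W. B. Powell, and K. Yamazaki. Asymptotically optimal Bayesian sequential change detection and identification rules. *Ann. Oper. Res.* 208 (2013).
9. W. Doeblin and R. Fortet. Sur des chaînes à liaisons complètes. *Bull. Soc. Math. France* 65 (1937).
10. E. Ekström and Y. Wang. Multi-dimensional sequential testing and detection. arXiv:2009.02226.
11. P. A. Ernst, G. Peskir, and Q. Zhou. Optimal real-time detection of a drifting Brownian coordinate. arXiv:1812.07163.
12. V. Krishnamurthy. Bayesian sequential detection with phase-distributed change time and nonlinear penalty: a POMDP approach. arXiv:1011.5298.
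13. A. G. Tartakovsky. An asymptotic theory of joint sequential changepoint detection and identification for general stochastic models. arXiv:2102.01306.
14. A. Wald and J. Wolfowitz. Bayes solutions of sequential decision problems. *Ann. Math. Statist.* 21 (1950).
15. J. Wang. Optimal sequential multi-class diagnosis. arXiv:1506.08915.
16. M. V. Zhitlukhin and A. N. Shiryaev. A Bayesian sequential testing problem of three hypotheses for Brownian motion. *Statistics & Risk Modeling* 28 (2011).
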